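# On the number of shifted steps in variable metric algorithms with an angle test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The variable metric algorithms of Bus keep the cosine of the angle between the search direction and the negative gradient at least $r$, by adding a multiple of the identity to the approximate inverse Hessian. We ask what this shift costs when $r$ is too large for the condition number $\kappa$, and whether it matters which matrix is shifted.

Consider a strictly convex quadratic with its Hessian known exactly. If the inverse is shifted, halving the error can require of the order of $(r^2\kappa)^{1/4}$ steps, for every choice of step lengths that does not increase the function. If the Hessian is given the least admissible shift and unit steps are taken, the minimum is reached exactly. For fixed $r$, the largest possible number of shifted steps is then $N=\log\kappa/\log q+O(1)$, where $q$ is determined from $r$ by a quotient of theta functions. This follows from a Kantorovich inequality for several steps.

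For uniformly convex functions with a Lipschitz continuous Hessian, the second algorithm converges $(N+1)$-step Q-superlinearly with the BFGS update, the DFP update or exact Hessians. For exact Hessians the number $N+1$ is best possible. A modification converges Q-superlinearly for every $r<1$.

KEY WORDS & PHRASES: *Variable metric methods, angle test, Levenberg–Marquardt shift, Kantorovich inequality, theta functions.*

**CONTENTS**

1. Introduction
2. Preliminary results
3. Shifting the inverse Hessian
4. Shifting the Hessian
5. Superlinear convergence for arbitrary $r$
6. Numerical values
7. Discussion

## 1. INTRODUCTION

This report concerns the steps of a variable metric algorithm in which the search direction has to be corrected. Let $F:\mathbb R^n\to\mathbb R$ have gradient $g(x)$ and a Lipschitz continuous Hessian $G(x)$ with

$$0<mI\le G(x)\le MI. \tag{1.1}$$

We write $\bar x$ for the minimizer, $\bar G=G(\bar x)$, and $\cos(u,v)=u^Tv/(\|u\|\|v\|)$. Fix $0<r<1$. At a point $x$ with gradient $g$, a direction $d$ passes the *angle test* if

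$$\cos(g,-d)\ge r. \tag{1.2}$$

Let $H$ be a positive definite approximation to the inverse Hessian. When $-Hg$ fails the test, algorithm A(U) of BUS [1] takes

$$d=-(H+\beta I)g, \tag{1.3}$$

with $\beta>0$ chosen to give equality in (1.2). Bus credits the idea to LEVENBERG [9] and MARQUARDT [10]. Their shift, however, is applied to the Hessian, and gives

$$d=-(H^{-1}+\mu I)^{-1}g. \tag{1.4}$$

Both families run from the direction $-Hg$ to the direction $-g$, so the choice may look immaterial.

Define

$$\theta=\arccos r,\qquad \tau=\tan\left(\frac\pi4-\frac\theta2\right),\qquad \kappa_r=\tau^{-2}, \tag{1.5}$$

so that $r=2\tau/(1+\tau^2)$. For a positive definite $G$ with condition number $\kappa$, Kantorovich's inequality gives the sharp bound $\cos(g,G^{-1}g)\ge2\sqrt\kappa/(1+\kappa)$. Hence all Newton directions pass the test if and only if $\kappa\le\kappa_r$.

The usual analysis stays within this range. Bus's theorem on superlinear convergence assumes $r\le m/(3M)$, and he reports poor results for $r=0.1$ on ill-conditioned problems. DI SERAFINO, TORALDO & VIOLA [6] combine the Newton and gradient directions as in (1.3), and obtain quadratic convergence when the threshold is sufficiently small. NOCEDAL & WRIGHT [12, section 3.2] warn that angle tests may impede fast convergence. Our aim is to determine what happens when $\kappa>\kappa_r$.

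Section 2 defines an algorithm based on (1.4). Sections 3 and 4 treat quadratics with exact Hessians. For (1.3) we find the worst convergence factor under exact line search, and a lower bound of order $(r^2\kappa)^{1/4}$ on the number of steps under any monotone line search.

Section 4 contains the main result. With (1.4), the largest number of shifted steps is $\log\kappa/\log q+O(1)$ for fixed $r$, where $q>1$ solves

$$r=\frac{2}{\sqrt q}\cdot\frac{1+q^{-2}+q^{-6}+q^{-12}+\cdots}{1+2q^{-1}+2q^{-4}+2q^{-9}+\cdots}. \tag{1.6}$$

The proof extends Kantorovich's inequality from one step of inverse iteration to many steps with arbitrary nonnegative shifts. We know of no earlier inequality of this kind. The nearest results we know bound the length of gradient paths on quadratics in terms of $\log\kappa$ and $n$; see GUPTA, BALAKRISHNAN & RAMDAS [8].

Section 5 applies the count to functions satisfying (1.1) and to the BFGS and DFP updates. Sections 6 and 7 give numerical values and some comments.

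## 2. PRELIMINARY RESULTS

The monotonicity in the first lemma is due to MARQUARDT [10].

**LEMMA 2.1.** *Let $B$ be positive definite, $g\ne0$ and $d=-(B+\mu I)^{-1}g$. Then $\cos(g,-d)$ is continuous in $\mu\ge0$ and tends to $1$ as $\mu\to\infty$. It is strictly increasing unless $g$ is an eigenvector of $B$. Moreover, $\mu\|d\|\le\|g\|\cos(g,-d)$.*

PROOF. With $S_j=g^T(B+\mu I)^{-j}g$, the cosine is $S_1/\sqrt{S_0S_2}$. It tends to $1$, and its logarithmic derivative is $S_3/S_2-S_2/S_1$. By the Cauchy–Schwarz inequality this is positive unless $g$ is an eigenvector. The last assertion follows from $-g^Td=d^TBd+\mu\|d\|^2$. □

Fix $0<c<\min(r/2,1-r)$. We call a step length $\alpha>0$ *admissible* if

$$F(x+\alpha d)\le F(x)+c\alpha g^Td,\qquad \|g(x+\alpha d)-g\|\ge c\|g\|. \tag{2.1}$$

These conditions replace those of [1]. The first demands sufficient decrease. The second excludes very short steps and will be met by the unit step along (1.4). If $d$ satisfies (1.2), the $\alpha$ for which $d^Tg(x+\alpha d)=\frac12g^Td$ is admissible.

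**Algorithm C.** Choose $x_0$ and a positive definite $H_0$. For $k=0,1,\dots$, as long as $g_k=g(x_k)\neq0$, put $B_k=H_k^{-1}$ and proceed as follows.

- **C1.** (search direction) Set $d_k=-(B_k+\mu_kI)^{-1}g_k$, where $\mu_k$ is the smallest $\mu\ge0$ for which (1.2) holds.
- **C2.** (line search) Take $\alpha_k=1$ if it is admissible, and any admissible $\alpha_k$ otherwise.
- **C3.** (new point and metric) Set $\delta_k=\alpha_kd_k$, $x_{k+1}=x_k+\delta_k$ and $\gamma_k=g_{k+1}-g_k$. Choose a positive definite $H_{k+1}$.

A step is called *shifted* if $\mu_k>0$. In that case (1.2) holds with equality.

**LEMMA 2.2.** *If the directions satisfy* (1.2) *and the step lengths are admissible, then $\sum\|g_k\|<\infty$ and $\sum\|x_k-\bar x\|<\infty$.*

PROOF. By (2.1) we have $\|\delta_k\|\ge c\|g_k\|/M$, and hence

$$F(x_k)-F(x_{k+1})\ge c^2r\|g_k\|^2/M\ge2c^2r(m/M)\,(F(x_k)-F(\bar x)).$$

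So $F(x_k)-F(\bar x)$ decreases geometrically, and (1.1) gives the result. □

**LEMMA 2.3.** *Under the assumptions of lemma* 2.2, *let $H_k=G(x_k)^{-1}$, or let $H_k$ be generated by the BFGS or DFP formula from any positive definite $H_0$. If the sequence is infinite, then*

$$\|(B_k-\bar G)d_k\|=o(\|d_k\|). \tag{2.2}$$

PROOF. The first case is clear. For the others we use theorem 3.2 of BYRD & NOCEDAL [2]. It states that if $\gamma_k^T\delta_k>0$ and $\sum\|\gamma_k-\bar G\delta_k\|/\|\delta_k\|<\infty$, then the BFGS matrices and their inverses are bounded and $\|(B_k-\bar G)\delta_k\|=o(\|\delta_k\|)$. The steps $\delta_k$ may be arbitrary. The hypotheses hold by (1.1), lemma 2.2 and Lipschitz continuity.

For DFP, exchange $\delta_k$ with $\gamma_k$, $B_k$ with $H_k$, and $\bar G$ with $\bar G^{-1}$. The same theorem shows that $B_k$ is bounded and that $\delta_k-H_k\gamma_k=o(\|\delta_k\|)$. Finally,

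$$(B_k-\bar G)\delta_k=B_k(\delta_k-H_k\gamma_k)+(\gamma_k-\bar G\delta_k).\qquad\square$$

## 3. SHIFTING THE INVERSE HESSIAN

In this section and the next,

$$F(x)=\tfrac12x^TGx,\qquad H_k=G^{-1}, \tag{3.1}$$

with $G$ positive definite. The BFGS and DFP formulas leave this $H_k$ unchanged, so the results apply to both when $H_0=G^{-1}$. Algorithm A(U) now searches along $-(x+\beta g)$, with $\beta=0$ if the Newton direction passes the test.

**THEOREM 3.1.** *Let $G$ have condition number $\kappa>\kappa_r$, and put $\rho=(\kappa-\kappa_r)/(\kappa+\kappa_r)$. With exact line search, algorithm* A(U) *satisfies*

$$F(x_{k+1})\le\rho^2F(x_k).$$

*For a suitable $x_0\ne0$, equality holds for all $k$. If $\kappa\ge3\kappa_r$, the unit step would increase $F$ at every point of that sequence.*

PROOF. If $\beta=0$, the step reaches the minimum. Otherwise restrict $F$ to the plane spanned by $x$ and $g$. The gradient of the restriction at $x$ is still $g$. Choose orthonormal coordinates in which its Hessian is a multiple of $\operatorname{diag}(1,\kappa')$, with $1<\kappa'\le\kappa$, and in which $x$ has positive coordinates.

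Then $g$ points along $(\sin\phi,\cos\phi)$ and $-d$ along $(\cos\psi,\sin\psi)$, where $\phi,\psi>0$ and $\phi+\psi=\pi/2-\theta$. The vector $w=(\cos\phi,-\sin\phi)$ is conjugate to $x$, and $x$ lies between $w$ and $-d$. In the metric of the Hessian, the angle between $w$ and $-d$ is therefore

$$\omega=\arctan(\sqrt{\kappa'}\tan\phi)+\arctan(\sqrt{\kappa'}\tan\psi)>\pi/2.$$

The line search multiplies $F$ by $\cos^2\omega$. The function $\arctan(\sqrt{\kappa'}\tan\phi)$ is concave on $[0,\pi/2)$. Hence $\omega\le2\arctan(\tau\sqrt\kappa)<\pi$, which gives $|\cos\omega|\le\rho$.

For equality, work in the plane of the extreme eigenvectors, where we may take $G=\operatorname{diag}(1,\kappa)$. Let $x_0=(\tau,1/\kappa)$. Then $g_0=(\tau,1)$ and $d_0=-(1+\beta)\tau(1,\tau)$ with $\beta>0$. The line search gives $x_1=\rho(\tau,-1/\kappa)$, so the situation repeats in mirror image. The exact step length is less than $2/(1+\kappa\tau^2)$, which is at most $\frac12$ if $\kappa\ge3\kappa_r$. □

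For comparison, the worst factor over all directions satisfying (1.2) has $\kappa\kappa_r$ in place of $\kappa/\kappa_r$; see DE KLERK, GLINEUR & TAYLOR [5].

The next theorem shows that no other monotone line search removes the difficulty. It uses a tridiagonal matrix in the manner of NESTEROV [11].

**THEOREM 3.2.** *For every integer $p\ge1$ there are a matrix $G$ of order $2p$, with condition number at most $1+(48p^2/r)^2$, and a point $x_0\neq0$ with the following property. For any step lengths such that $F(x_{k+1})\le F(x_k)$, the iterates of* A(U) *satisfy $\|x_k\|\ge\frac12\|x_0\|$ for all $k\le p$.*

PROOF. Let $n=2p$, and define the symmetric matrix $L$ by $y^TLy=\sum_{i<n}(y_i-y_{i+1})^2$. Then $0\le L\le4I$. Put

$$K=(24p^2/r)^2,\qquad G=I+KL,\qquad x_0=e+\varepsilon v,$$

where $e=(1,\dots,1)^T/\sqrt n$, $v_i=p+\frac12-i$ and $\varepsilon=(Kn)^{-1/2}$. We have $Le=0$, $e^Tv=0$ and $Lv=(1,0,\dots,0,-1)^T$. Also $\|x_0\|\ge1$ and $x_0^TGx_0\le3$.

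It suffices to prove by induction that $\|x_k-x_0\|\le k/(2p)$ for $k\le p$. Assume this for some $k<p$. Then $a=e^Tx_k\ge\frac12$.

The vector $x_k$ is a polynomial in $L$ of degree at most $k$ applied to $x_0$, and the constant term of the polynomial is $a$. Hence $x_k-ax_0$ vanishes outside the first $k$ and the last $k$ coordinates. Let $z$ consist of $p$ entries $1$ followed by $p$ entries $-1$. Then

$$z^TLx_k=2\big((x_k)_p-(x_k)_{p+1}\big)=2a\varepsilon\ge\varepsilon,$$

and therefore

$$\|g_k\|\ge K\|Lx_k\|\ge K\varepsilon/\sqrt n=12p/r.$$

Put $P=-g_k^T\delta_k$. Since $F$ does not increase, $\delta_k^TG\delta_k\le2P$. Thus $P^2\le(x_k^TGx_k)(\delta_k^TG\delta_k)\le6P$. By (1.2), $\|\delta_k\|\le6/(r\|g_k\|)\le1/(2p)$, which completes the induction. □

## 4. SHIFTING THE HESSIAN

We apply algorithm C to (3.1). The unit step decreases $F$ by at least $-\frac12g_k^Td_k$ and gives

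$$g_{k+1}=-\mu_kd_k=\mu_k(G+\mu_kI)^{-1}g_k. \tag{4.1}$$

By lemma 2.1, $\|g_{k+1}\|\le r\|g_k\|$. So the unit step is always admissible, and the first unshifted step reaches the minimum. Until then the gradients perform inverse iteration, turning through the angle $\theta$ at each step. We have to find how long this can continue.

For $q>1$ put $\vartheta(t)=\sum_{j\in\mathbb Z}q^{-(j-t)^2}$ and $s=\exp(-\pi^2/\log q)$. Jacobi's transformation and triple product [14, chapter 21] give

$$\vartheta(t)=\Big(\frac{\pi}{\log q}\Big)^{1/2}\prod_{j\ge1}(1-s^{2j})\big(1+2s^{2j-1}\cos2\pi t+s^{4j-2}\big).$$

Hence $\vartheta(\frac12)\le\vartheta(t)\le\vartheta(0)$. Moreover, $q^{-1/4}\vartheta(\frac12)/\vartheta(0)$ decreases from $1$ to $0$ as $q$ increases from $1$ to $\infty$. From now on $q$ is the unique solution of

$$r=q^{-1/4}\,\vartheta(\tfrac12)/\vartheta(0), \tag{4.2}$$

which is equation (1.6). In particular, $r\le q^{-1/4}$.

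**LEMMA 4.1.** *Let $t\in\mathbb R$ and $z_k=q^{t-k-1/2}$. Let $(v_k)_{k\in\mathbb Z}$ be positive and square summable, and let each ratio $v_{k+1}/v_k$ lie in the closed interval between $1$ and $z_k$. Then*

$$\sum_kv_kv_{k+1}\ge r\sum_kv_k^2 .$$

PROOF. After renumbering we may assume $|t|\le\frac12$, so that $z_k\le1$ for $k\ge0$. We compare $v$ with $V_k=q^{-(k-t)^2/2}$, whose ratios are exactly $z_k$. For $0\le z\le1$ define

$$A(z)=\sum_{j\ge0}\big(rq^{-j(j-1)}z^{2j}-q^{-j^2}z^{2j+1}\big).$$

This function is continuous and satisfies $A(z)=r-z+z^2A(z/q)$.

Let $X$ be a normal random variable with mean $0$ and variance $\frac12\log q$, so that $\mathbb E\cos jX=q^{-j^2/4}$. Using $r\le q^{-1/4}$, we obtain for $0<z<1$

$$zA(z/q)\le\sum_{j\ge1}(-1)^{j-1}q^{-j^2/4}z^j=\mathbb E\,\operatorname{Re}\frac{ze^{iX}}{1+ze^{iX}}\le\frac z{1+z}.$$

The last inequality holds for each value of $X$, since it reduces to $z(1-z)(1-\cos X)\ge0$. Thus $(1+z)A(z/q)\le1$ for $0<z\le1$. It follows that, for $z\le y\le1$,

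$$r-y+y^2A(z/q)-A(z)=(y-z)\big((y+z)A(z/q)-1\big)\le0.$$

Take $z=z_k$ and $y=v_{k+1}/v_k$ with $k\ge0$. This gives

$$rv_k^2-v_kv_{k+1}\le A(z_k)v_k^2-A(z_{k+1})v_{k+1}^2 .$$

Summation yields $\sum_{k\ge0}(rv_k^2-v_kv_{k+1})\le A(z_0)v_0^2$, with equality for $v=V$.

The reflected sequence $(v_{-k})$ satisfies the hypothesis with $-t$ in place of $t$, so the same argument applies to it. Adding the two estimates and subtracting $rv_0^2$, we get

$$\sum_{k\in\mathbb Z}(rv_k^2-v_kv_{k+1})\le\frac{v_0^2}{V_0^2}\sum_{k\in\mathbb Z}(rV_k^2-V_kV_{k+1})=\frac{v_0^2}{V_0^2}\Big(r\vartheta(t)-q^{-1/4}\vartheta(t-\tfrac12)\Big).$$

The last factor is at most $r\vartheta(0)-q^{-1/4}\vartheta(\frac12)=0$. □

We can now prove the Kantorovich inequality for several steps. Part (ii) measures angles by counting the sign changes of a random projection. This idea comes from EDELMAN & KOSTLAN [7], and from its application to central paths by DEDIEU, MALAJOVICH & SHUB [4].

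**THEOREM 4.2.** *Let $G$ be positive definite, of order $n$ and condition number $\kappa$. Let $u_0,\dots,u_N$ be nonzero vectors. Suppose that, for $0\le k<N$, the vector $u_{k+1}$ is a positive multiple of $(G+\mu_kI)^{-1}u_k$ with $\mu_k\ge0$, and that $\cos(u_k,u_{k+1})\le r$. Then*

$$\text{(i)}\quad q^{N+1}<\kappa_r\kappa,\qquad\qquad\text{(ii)}\quad N\theta\le(n-1)\pi/2 .$$

PROOF. (i) Let $m$ and $M$ be the extreme eigenvalues of $G$, and suppose that $q^{N+1}\ge\kappa_r\kappa$. Put $\ell_k=(M/\tau)q^{-k-1}$ for $k\in\mathbb Z$. Then $\ell_{-1}=M/\tau$ and $\ell_N\le\tau m$.

Set $\mu_k=0$ for $k<0$ and for $k\ge N$. Rescale the given vectors and extend the sequence in both directions, so that

$$u_{k+1}=(\ell_k+\mu_k)(G+\mu_kI)^{-1}u_k\qquad(k\in\mathbb Z).$$

Consider the coordinates of the $u_k$ along an eigenvector with eigenvalue $\lambda$. Unless they all vanish, they have a constant sign and successive ratios $(\ell_k+\mu_k)/(\lambda+\mu_k)$. These ratios lie between $1$ and $\ell_k/\lambda$, and equal $\ell_k/\lambda$ for large $|k|$. So the coordinates are square summable and lemma 4.1 applies. Summing over an orthonormal basis of eigenvectors gives

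$$\sum_ku_k^Tu_{k+1}\ge r\sum_k\|u_k\|^2. \tag{4.3}$$

On the other hand, we claim that for every $k$

$$2u_k^Tu_{k+1}\le r\big(\|u_k\|^2+\|u_{k+1}\|^2\big). \tag{4.4}$$

For $0\le k<N$ this follows from the hypothesis. For the other $k$, each ratio $z=\ell_k/\lambda$ lies outside $(\tau,1/\tau)$. Hence $2z\le r(1+z^2)$, and (4.4) holds coordinate by coordinate. It is strict for $k\le-2$. Summing (4.4) contradicts (4.3).

(ii) Write $u_0=w_1+\dots+w_p$, where the $w_i$ are eigenvectors for eigenvalues $\lambda_1<\dots<\lambda_p$. For nonzero numbers $\xi_1,\dots,\xi_p$ put

$$f_k=\sum_i\xi_i\prod_{j<k}(\lambda_i+\mu_j)^{-1}\qquad(0\le k\le N).$$

We show that $(f_k)$ has at most as many sign changes as $(\xi_i)$, by the usual induction for Descartes' rule. This is clear if $(\xi_i)$ has none, or if $N=0$.

Otherwise choose $\omega$ strictly between two consecutive $\lambda_i$ at which $\xi_i$ changes sign, and put $h_k=f_k\prod_{j<k}(\omega+\mu_j)$. Then $h_{k+1}-h_k$ is a positive multiple of

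$$\sum_i\frac{\xi_i(\omega-\lambda_i)}{\lambda_i+\mu_0}\prod_{1\le j\le k}(\lambda_i+\mu_j)^{-1}.$$

This is a sequence of the same form, whose coefficients have one sign change fewer. A sequence has at most one more sign change than its sequence of differences, so the induction is complete.

Now let $\zeta$ be a standard normal vector and take $\xi_i=\zeta^Tw_i$. These numbers are independent and symmetric, so their expected number of sign changes is $(p-1)/2$. Also $f_k$ has the sign of $\zeta^Tu_k$. The probability that $\zeta^Tu_k$ and $\zeta^Tu_{k+1}$ differ in sign is the angle between $u_k$ and $u_{k+1}$ divided by $\pi$. Hence $N\theta/\pi\le(p-1)/2$. □

Let $N(r,\kappa)$ be the largest number of shifted steps that algorithm C makes on a problem (3.1). The maximum is taken over all dimensions, all starting points and all $G$ with condition number at most $\kappa$. Put

$$a=\sum_{j\in\mathbb Z}(-1)^jq^{-j^2/2},\qquad b=\sum_{j\in\mathbb Z}q^{-j(j+1)/2},\qquad C_r=(b/a)^4 .$$

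**THEOREM 4.3.** *Let $N\ge1$. If $\kappa\le q^{N+1}/\kappa_r$, then $N(r,\kappa)<N$. If $\kappa>C_rq^N$, then $N(r,\kappa)\ge N$, with an example of dimension $N+1$. Consequently, for fixed $r$,*

$$N(r,\kappa)=\frac{\log\kappa}{\log q}+O(1).$$

*In dimension $n$ the number of shifted steps is also at most $(n-1)\pi/(2\theta)$, whatever the value of $\kappa$.*

PROOF. The upper bounds follow from (4.1) and theorem 4.2.

The example uses Gaussian weights on a geometric grid, which are familiar from the Stieltjes–Wigert moment problem (CHIHARA [3]). In $\ell^2(\mathbb Z)$ let $u_t(j)=q^{-(j-t)^2/2}$, and let $D$ denote multiplication by $q^{-j}$. For integers $k$, equation (4.2) and direct calculation give

$$\cos(u_k,u_{k+1})=r,\qquad Du_{k+1}=q^{-k-1/2}u_k,\qquad D^{\pm1/2}u_k=q^{1/8\mp k/2}\,u_{k\mp1/2}.$$

Let $W$ be the span of $u_0,\dots,u_N$. Let $J:W\to W$ be $D$ followed by the orthogonal projection onto $W$. Then $J$ is symmetric, and $Ju_{k+1}=q^{-k-1/2}u_k$ for $0\le k<N$.

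An element $w=\sum\xi_ku_k$ of $W$ is the convolution of $\xi$ with $u_0$. By the triple product, $\sum_jq^{-j^2/2}e^{ij\phi}\ge a>0$ for all real $\phi$. Parseval's identity gives $\|w\|\ge a\|\xi\|$. In particular, $\dim W=N+1$.

The sequences $q^{1/8}u_{\pm1/2}$ have sum $b$, so Young's inequality gives

$$\|D^{1/2}w\|\le b\|\xi\|,\qquad\|D^{-1/2}w\|\le bq^{N/2}\|\xi\|.$$

Since $w^TJw=\|D^{1/2}w\|^2$ and $\|w\|^2\le\|D^{1/2}w\|\,\|D^{-1/2}w\|$, we obtain

$$(a/b)^2q^{-N}\le\frac{w^TJw}{\|w\|^2}\le(b/a)^2 .$$

Thus $J$ has condition number at most $C_rq^N<\kappa$. For small $\mu>0$, the matrix $G=J-\mu I$ is positive definite with condition number at most $\kappa$.

Start with $g_0=u_0$. For $k<N$, the vector $(G+\mu I)^{-1}u_k$ is a positive multiple of $u_{k+1}$, so the shift $\mu$ gives equality in (1.2). By lemma 2.1 no smaller shift passes the test. By (4.1) and induction, the first $N$ steps all have shift $\mu$. □

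## 5. SUPERLINEAR CONVERGENCE FOR ARBITRARY $r$

We return to functions satisfying (1.1), and consider runs that do not terminate.

**LEMMA 5.1.** *Let $d_k=-(B_k+\mu_kI)^{-1}g_k$, with $\mu_k\ge0$, satisfy* (1.2) *and* (2.2), *and let the step lengths be admissible. Then $\|d_k\|=O(\|g_k\|)$ and*

$$g_k=-(\bar G+\mu_kI)d_k+o(\|d_k\|),\qquad g(x_k+d_k)=-\mu_kd_k+o(\|d_k\|). \tag{5.1}$$

*Suppose also that $\mu_k\to0$ along the indices at which* (1.2) *is strict. Then $\mu_k$ is bounded. Any sequence $\alpha_k'\to1$ is admissible for large $k$, and*

$$\|g(x_k+\alpha_k'd_k)\|=\mu_k\|d_k\|+o(\|d_k\|)\le(r+o(1))\|g_k\|. \tag{5.2}$$

PROOF. The first relation in (5.1) restates (2.2). It implies $\|d_k\|=O(\|g_k\|)$, so $d_k\to0$ by lemma 2.2. Taylor's theorem gives the second relation and the equality in (5.2).

If $\mu_k\to\infty$ along a subsequence, then $\cos(g_k,-d_k)\to1$ there by (5.1). So (1.2) is eventually strict along it, which contradicts the assumption. The inequality in (5.2) follows from lemma 2.1 when (1.2) is an equality, and from $\mu_k\to0$ otherwise. Since $c<1-r$, it gives the second condition in (2.1).

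Finally, $-g_k^Td_k\ge(1-o(1))\,d_k^T\bar Gd_k$. Hence

$$F(x_k+\alpha_k'd_k)-F(x_k)\le\big(\tfrac12-o(1)\big)\alpha_k'g_k^Td_k,$$

which gives the first condition because $c<\frac12$. □

**THEOREM 5.2.** *Let algorithm* C *satisfy* (2.2), *as it does with the BFGS update, the DFP update or exact Hessians. Let $\kappa$ be the condition number of $\bar G$, and put*

$$N=\min\big(N(r,\kappa),\ \lfloor(n-1)\pi/(2\theta)\rfloor\big).$$

*Then, from any starting point,*

$$\limsup_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}\le r,\qquad\lim_{k\to\infty}\frac{\|x_{k+N+1}-\bar x\|}{\|x_k-\bar x\|}=0 .$$

PROOF. By lemma 5.1, $\alpha_k=1$ for large $k$ and the first assertion holds.

If the second fails, then $\|g_{k+N+1}\|\ge\varepsilon\|g_k\|$ along a subsequence, for some $\varepsilon>0$. Since the gradient norms eventually decrease, each of the $N+1$ intermediate ratios is at least $\varepsilon$. By (5.2), the shifts $\mu_k,\dots,\mu_{k+N}$ are bounded away from zero along this subsequence. So these steps satisfy (1.2) with equality.

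Pass to a further subsequence on which $\mu_{k+j}\to\mu_j^*>0$ for $0\le j\le N$, and $g_{k+j}/\|g_k\|\to u_j\ne0$ for $0\le j\le N+1$. By (5.1),

$$u_{j+1}=\mu_j^*(\bar G+\mu_j^*I)^{-1}u_j,\qquad\cos(u_j,u_{j+1})=r\qquad(0\le j\le N).$$

By lemma 2.1, these are $N+1$ shifted steps of algorithm C on the quadratic with Hessian $\bar G$. This contradicts the choice of $N$ and theorem 4.3. □

**THEOREM 5.3.** *Let $N=N(r,\kappa)\ge1$. There are a function satisfying* (1.1), *with $\bar G$ of condition number at most $\kappa$, and a starting point for which algorithm* C *with exact Hessians does not terminate and is not $N$-step Q-superlinearly convergent.*

PROOF. Take a matrix $\bar G$ for which $N$ shifted steps occur. Let $\Omega$ be the open set of unit vectors $u$ with $\cos(u,\bar G^{-1}u)<r$. For $u\in\Omega$, let $\Phi(u)$ be the next normalized gradient given by (4.1).

The map $\Phi$ is continuous by lemma 2.1. It is also injective. Indeed, if $\Phi(u)=v$, then $u$ is a positive multiple of $\bar Gv+\mu v$, and only one $\mu$ makes the angle between this vector and $v$ equal to $\theta$. By invariance of domain, the image of $\Phi^N$ is a nonempty open subset of the sphere.

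This image is disjoint from $\Omega$, because $N$ is maximal. The set where $\cos(u,\bar G^{-1}u)=r$ has no interior, since it is the zero set of a nonzero homogeneous polynomial. So we can choose $w$ such that $u=\Phi^N(w)$ satisfies $\cos(u,\bar G^{-1}u)>r$. For small $\varepsilon>0$ put

$$F(x)=\tfrac12x^T\bar Gx+\varepsilon\varphi(w^Tx),\qquad\varphi(t)=t-\sin t .$$

Suppose that $g_k=\sigma w$ with $\sigma\neq0$ small. In the limit $\sigma\to0$, the next $N+1$ steps divided by $\sigma$ become those of the quadratic, where all tests on the Newton direction and on the unit step are decided strictly. Hence there are $N$ shifted unit steps, with $\|g_{k+N}\|/\|g_k\|$ bounded below independently of $\sigma$. They are followed by a Newton step $\delta$.

We have $w^T\delta\ne0$, because $\bar G^{-1}\Phi^N(w)$ is a positive definite matrix times $w$. With $t=w^Tx_{k+N}$ and $h=w^T\delta$,

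$$g_{k+N+1}=\varepsilon\big(\varphi'(t+h)-\varphi'(t)-\varphi''(t)h\big)w .$$

The coefficient is $O(\sigma^2)$, and it is nonzero because $\varphi'''>0$ near $0$. If $g_0$ is a small nonzero multiple of $w$, the cycle therefore repeats forever. □

In this example the shifts return because a Newton step leaves a gradient that consists only of the model error. We can prevent this by keeping the shift larger than that error. The error is measured by the residual used for inexact proximal steps by SOLODOV & SVAITER [13].

**Algorithm D.** Put $\nu_0=0$, and replace C1 and C2 by the following.

- **D1.** (search direction) Let $\mu_k$ be the smallest $\mu\ge\nu_k$ for which (1.2) holds, and set $d_k=-(B_k+\mu_kI)^{-1}g_k$.
- **D2.** (line search) Set
$$\varepsilon_k=\big(\|g(x_k+d_k)+\mu_kd_k\|/\|d_k\|\big)^{1/4},\qquad\nu_{k+1}=4\varepsilon_k^2 .$$
Try $\alpha_k=1$ if $\varepsilon_k^2\le\mu_k$, and $\alpha_k=1/(1+\varepsilon_k)$ otherwise. If this value is not admissible, take any admissible one.

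**THEOREM 5.4.** *Let algorithm* D *satisfy* (2.2), *as it does with the BFGS update, the DFP update or exact Hessians. Then, for every $0<r<1$ and every starting point, $x_k\to\bar x$ Q-superlinearly and $\cos(g_k,-d_k)\to1$. Eventually each iteration needs at most two gradient evaluations.*

PROOF. By (5.1), $\varepsilon_k\to0$ and hence $\nu_k\to0$. When (1.2) is strict we have $\mu_k=\nu_k$. So lemma 5.1 shows that the shifts lie in a bounded interval $[0,\bar\mu]$, and that the trial step is accepted for large $k$. We consider only such $k$.

Write $\hat v=v/\|v\|$, and let $T_\mu u$ be the normalization of $(\bar G+\mu I)^{-1}u$. By (5.1),

$$-\hat d_k=T_{\mu_k}\hat g_k+o(1). \tag{5.3}$$

Call step $k$ *full* if $\varepsilon_k^2\le\mu_k$, and *short* otherwise. In a full step, $\|g_{k+1}+\mu_kd_k\|\le\varepsilon_k^2\mu_k\|d_k\|$. Since $g_{k+1}\ne0$, this implies $\mu_k>0$ and $\hat g_{k+1}=T_{\mu_k}\hat g_k+o(1)$.

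In a short step, $\|g(x_k+d_k)\|\le2\varepsilon_k^2\|d_k\|$ and $1-\alpha_k\ge\varepsilon_k/2>0$. Expanding around $x_k+d_k$ and using Lipschitz continuity, we find that both $g_k$ and $g_{k+1}/(1-\alpha_k)$ have the form

$$-\bar Gd_k+O(\varepsilon_k+\|g_k\|)\|d_k\| .$$

Thus $\hat g_{k+1}-\hat g_k=O(\varepsilon_k+\|g_k\|)$.

A short step also satisfies $\varepsilon_k^2>\nu_k$, that is, $\varepsilon_k>2\varepsilon_{k-1}$. So every run of consecutive short steps is finite, and the sum of its $\varepsilon_k$ is at most twice the last one. As $\sum\|g_k\|<\infty$, the total change of $\hat g_k$ within a run tends to zero.

Let $u_j$ be the normalized gradient at the $j$-th full step. We have shown that $u_{j+1}=T_\mu u_j+o(1)$ for some $\mu\in[0,\bar\mu]$ depending on $j$. On the unit sphere put

$$R(u)=u^T\bar Gu,\qquad\Delta(u)=\min_{0\le\mu\le\bar\mu}\big(R(u)-R(T_\mu u)\big).$$

The map $T_\mu$ reweights the spectral components of $u$ by a strictly decreasing function of the eigenvalue. By Chebyshev's sum inequality, the continuous function $\Delta$ is nonnegative and vanishes only at eigenvectors. Moreover,

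$$R(u_{j+1})\le R(u_j)-\Delta(u_j)+o(1). \tag{5.4}$$

If $\lambda$ is not an eigenvalue, there is an $\eta>0$ such that $\Delta\ge\eta$ wherever $|R-\lambda|\le\eta$. By (5.4), for large $j$, the inequality $R(u_j)\le\lambda$ implies $R(u_{j+1})\le\lambda$. So no such $\lambda$ lies strictly between the lower and upper limits of $R(u_j)$. Hence $R(u_j)$ converges, and (5.4) gives $\Delta(u_j)\to0$.

All limit points of $\hat g_k$ are therefore eigenvectors, and (5.3) gives $\cos(g_k,-d_k)\to1$. Thus (1.2) is eventually strict and $\mu_k=\nu_k\to0$. By (5.2), $\|g_{k+1}\|=o(\|g_k\|)$. □

## 6. NUMERICAL VALUES

Table 6.1 evaluates the formulas of theorems 3.1 and 4.3 for the two thresholds tested in [1]. The last two columns refer to $\kappa=10^{12}$, where the two bounds of theorem 4.3 determine $N(r,\kappa)$ exactly.

**Table 6.1**

| $r$ | $\kappa_r$ | $q$ | $C_r$ | $1-\rho^2$ for (1.3) | $N(r,\kappa)$ for (1.4) |
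|---|---|---|---|---|---|
| 0.1 | 398.0 | 396.0 | 24.7 | $1.6\cdot10^{-9}$ | 4 |
| 0.01 | 39998 | 39996 | 16.7 | $1.6\cdot10^{-7}$ | 2 |

Take $r=0.1$ and the exact Hessian. With the inverse shifted and exact line search, each step may remove less than two billionths of the function value. With the Hessian shifted, every quadratic with $\kappa\le10^{12}$ is minimized in at most five steps.

## 7. DISCUSSION

Theorem 3.1 shows that Bus's algorithm does need a restriction on $r$ in terms of the condition number. Theorems 5.2 and 5.4 show that the angle test itself needs none. On a quadratic with the Hessian shifted, the worst case grows by one step each time $\kappa$ is multiplied by $q$, up to a bounded error in the count.

This gain has a price in linear algebra. The shift in (1.3) follows from a quadratic equation, whereas (1.4) requires a monotone scalar equation involving shifted linear systems. We have counted iterations only and have made no experiments.

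We do not know whether the exponent $1/4$ in theorem 3.2 is best possible. Theorem 5.3 is proved for exact Hessians, and we leave open whether $N+1$ is also best possible for the BFGS and DFP updates.
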